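# A TURNPIKE THEOREM FOR FINITE MARKOV DECISION PROCESSES WITH PARTIAL OBSERVATION

Claude

*Autonomous unpublished manuscript*

Rosenberg, Solan and Vieille asked whether a finite Markov Decision Process with partial observation has a Blackwell ε-optimal strategy under which the posterior on the state is asymptotically periodic.

We prove that it does, for every ε > 0, when periodicity is understood in distribution, and that the convergence is exponentially fast. If the strategy may randomize, the period can be chosen to depend only on the number $k$ of states. The least period that serves all processes with $k$ states is $\exp(k^{(1+o(1))k})$. The proof rests on a limit theorem for the filter of an arbitrary finite hidden Markov chain.

*AMS subject classifications.* 90C40, 93E11, 60J05.

*Key words and phrases.* Blackwell optimality, partial observation, turnpike, hidden Markov chain.

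## 1. Introduction

When the state of a finite Markov Decision Process (MDP) is observed, optimal play has a simple long-run description. Blackwell [5] showed that one pure stationary strategy is optimal for all discount factors near one. Under that strategy the state is a finite Markov chain. Its distribution therefore approaches a periodic cycle exponentially fast, and with $k$ states the period divides $\operatorname{lcm}(1,\dots,k)$.

In this paper we obtain the corresponding description for finite MDPs with partial observation (p.o.), where the relevant variable is the posterior on the hidden state. Rosenberg, Solan and Vieille [15] proved that such a process has Blackwell ε-optimal strategies. They asked whether one of these strategies makes the sequence of posteriors asymptotically periodic, and they related the question to the turnpike property of economic dynamics. When signals are random the posterior is random too, and the question has to be asked about its distribution.

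We give a positive answer, with no ergodicity assumption. There is a periodic cycle of distributions, the turnpike, whose average payoff is exactly the value. For every ε > 0, some Blackwell ε-optimal strategy drives the distribution of the posterior, exponentially fast, to a cycle within ε of the turnpike. The period depends only on the number of states, and we determine its order of growth, which is doubly exponential. These strategies randomize. Pure strategies also yield exponential convergence to a cycle, but their period may have to grow as ε decreases.

Two lines of earlier work bear on the question. On the control side, Renault and Venel [14] and Venel and Ziliotto [17] describe the value through invariant distributions of the posterior. Their results concern time averages, which do not detect periodicity. Chatterjee, Saona and Ziliotto [6] proved that finite automata are ε-optimal, and we use their theorem. Without signals it gives an eventually periodic sequence of actions, and hence asymptotically periodic posteriors, with a period that depends on ε. With signals, an automaton turns the process into a hidden Markov chain, which may be reducible, periodic and degenerate. The posterior is the filter of that chain.

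On the filtering side, the study of the limit distribution was begun by Blackwell [4]. For irreducible aperiodic chains, Kaijser [11] and Kochman and Reeds [13] gave conditions for convergence to a unique limit, and Chigansky and van Handel [7] proved that the condition of [13] is also necessary. Travers [16] obtained exponential estimates when any two states can be merged by a common sequence of signals. None of these conditions need hold for the chain generated by an automaton. Without them the filter can oscillate even though the chain is aperiodic, as an example of Kesten shows (see [12]). We prove that periodic oscillation is all that can happen: for every finite hidden Markov chain with $k$ states, the distribution of the filter converges exponentially fast to a cycle of period $\operatorname{lcm}(1,\dots,k)$.

Section 2 states the results. Section 3 gives four examples that delimit them, including the lower bound on the period. Section 4 collects facts on products of nonnegative matrices. Section 5 treats processes with a single action, and Section 6 constructs the turnpike.

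## 2. The model and the main results

We write $\Delta(X)$ for the set of probability distributions on $X$, and $L_k=\operatorname{lcm}(1,\dots,k)$. By Chebyshev's estimates, $\log L_k$ is of order $k$. The norm $\|\cdot\|$ of a vector or a matrix is the sum of the absolute values of its entries.

An MDP with p.o. consists of finite sets $\Omega$, $A$ and $S$ of states, actions and signals, a transition rule $q:\Omega\times A\to\Delta(S\times\Omega)$, a payoff function $r:\Omega\times A\to[0,1]$, and the distribution $x_1$ of the first state $\omega_1$. We set $k=|\Omega|$. At stage $n$ the decision maker selects $a_n$, possibly at random, knowing only the earlier actions and signals. The pair $(s_n,\omega_{n+1})$ then has distribution $q(\omega_n,a_n)$.

For a strategy $\sigma$, let $\gamma_n(\sigma)$ be the expected average of $r(\omega_t,a_t)$ over $t\le n$, and let $\gamma_\lambda(\sigma)$ be the normalized expected payoff with discount factor $\lambda$. Their suprema over $\sigma$ are $v_n$ and $v_\lambda$. By [15], these have a common limit $v(x_1)$ as $n\to\infty$ and $\lambda\to1$. The strategy $\sigma$ is (*Blackwell*) *ε-optimal* if $\gamma_n(\sigma)\ge v_n-\varepsilon$ for all large $n$ and $\gamma_\lambda(\sigma)\ge v_\lambda-\varepsilon$ for all $\lambda$ near one. By Abel's theorem, it suffices that $\lim\gamma_n(\sigma)$ exist and exceed $v(x_1)-\varepsilon$.

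The *posterior* $y_n\in\Delta(\Omega)$ is the conditional distribution of $\omega_n$ given $a_1,s_1,\dots,a_{n-1},s_{n-1}$. Let $\mu_n(\sigma)$ be the distribution of $(y_n,a_n)$ under $\sigma$. We give $\Delta(\Omega)\times A$ the metric $\|y-y'\|+\mathbf 1_{a\ne a'}$. The associated Kantorovich distance $W$ between two distributions is the least expected distance under a coupling. It metrizes weak convergence.

**DEFINITION 1.** A *$d$-cycle* is a sequence $\nu=(\nu_n)_{n\ge1}$ of distributions on $\Delta(\Omega)\times A$ such that, for every $n$:

- $\nu_{n+d}=\nu_n$;
- if the current posterior and action have distribution $\nu_n$, then the distribution of the next posterior is the first marginal of $\nu_{n+1}$.

The *payoff* of $\nu$ is $\frac1d\sum_{n=1}^d\int\sum_\omega y[\omega]\,r(\omega,a)\,d\nu_n(y,a)$.

**DEFINITION 2.** A strategy $\sigma$ *converges exponentially* to $\nu$ if $W(\mu_n(\sigma),\nu_n)\le C\rho^n$ for some $C<\infty$, some $\rho<1$ and all $n$. The posteriors have *asymptotic period* $d$ under $\sigma$ if, for each $j$, the distribution of $y_{j+nd}$ converges as $n\to\infty$.

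Periods are not required to be minimal. Exponential convergence to a $d$-cycle implies asymptotic period $d$.

An *automaton* consists of a finite set $Z$, an initial element $z_1$, and maps $\alpha:Z\to A$ and $\beta:Z\times S\to\Delta(Z)$. It plays $a_n=\alpha(z_n)$ and draws $z_{n+1}$ from $\beta(z_n,s_n)$. It is *pure* if $\beta$ is deterministic.

Our main result is the following.

**THEOREM 1.** *For every $k$ there is a positive integer $d$ with the following property. Every finite MDP with p.o. that has $k$ states admits, for each $x_1$, a $d$-cycle $\nu$ such that:*

(i) *the payoff of $\nu$ is $v(x_1)$;*

(ii) *for every $\varepsilon>0$, some Blackwell ε-optimal automaton, not necessarily pure, converges exponentially to a $d$-cycle $\nu^\varepsilon$ with $\max_nW(\nu^\varepsilon_n,\nu_n)\le\varepsilon$.*

*The least such integer $d(k)$ satisfies $\log\log d(k)\sim k\log k$ as $k\to\infty$.*

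The next result covers pure strategies, at the price of a period that depends on ε.

**THEOREM 2.** *In a finite MDP with p.o., every automaton converges exponentially to some cycle. In particular, for every $x_1$ and every $\varepsilon>0$, some pure Blackwell ε-optimal strategy converges exponentially to a cycle.*

With a single action, the process is a hidden Markov chain and $y_n$ is its filter. Partial observation then creates no need for a longer period than full observation does.

**THEOREM 3.** *Let $\Omega$ and $S$ be finite, with $|\Omega|=k$, and let $|A|=1$. There are $C<\infty$ and $\rho<1$ such that, for every $x_1$, some $L_k$-cycle $\nu$ satisfies $W(\mu_n,\nu_n)\le C\rho^n$ for all $n$.*

Deterministic cycles of lengths $1,\dots,k$ show that no integer smaller than $L_k$ serves all chains with $k$ states.

**COMMENT 1.** In Theorems 1 and 2, the constants $C$ and $\rho$ depend on the process and on the automaton, and hence on ε. We do not assert that the turnpike is unique, or that all ε-optimal strategies approach it.

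**COMMENT 2.** For continuous $f$, the expectation of $f(y_{n+1})$ given $(y_n,a_n)=(y,a)$ is continuous in $(y,a)$. Indeed, it is a finite sum over signals, and each term is continuous where its signal has positive probability and tends to zero with that probability. It follows that the set of $d$-cycles is compact. It also follows that if $\nu_{n+d}=\nu_n$ for all $n$ and $W(\mu_n(\sigma),\nu_n)\to0$, then $\nu$ is a $d$-cycle. Its payoff is then $\lim\gamma_n(\sigma)$.

**OPEN PROBLEMS.** Our lower bound on $d(k)$ uses a number of actions that grows with $k$. What is the growth of the period when the numbers of actions and signals are fixed? We also do not know whether the strategies in Theorem 1 can be replaced by strategies that depend only on the current posterior.

## 3. Four examples

The first example shows that periodicity must be understood in distribution.

**EXAMPLE 1.** Let $\Omega=\{1,2,3\}$ and $|A|=1$. At each stage a transposition of $\Omega$ is drawn uniformly, applied to the state, and announced as the signal. The states $\omega_2,\omega_3,\dots$ are then independent and uniform.

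Let $x_1$ have three distinct coordinates. The posteriors $y_2,y_3,\dots$ are independent. They are uniform on the three odd rearrangements of $x_1$ at even stages, and on the three even rearrangements at odd stages. Almost surely, the sequence $(y_n)$ is not asymptotically periodic. Its distribution has period two, although the hidden chain is aperiodic.

The second example gives the lower bound in Theorem 1.

**EXAMPLE 2.** Let $b,m\ge2$ and $\Omega=\{1,\dots,bm\}$. The number of partitions of $\Omega$ into $m$ blocks of size $b$ is

$$N=\frac{(bm)!}{(b!)^m\,m!}.$$

Fix $2\le\ell\le N$. Choose $\ell$ distinct such partitions, indexed by $a\in A=\mathbf Z/\ell\mathbf Z$, and number the blocks of partition $a$ as $B^a_1,\dots,B^a_m$. There are no signals. In a state of $B^a_j$, action $a$ pays $c_j=j/m$ and leads to a state drawn uniformly from $B^{a+1}_j$.

Fix a probability vector $p$ with $0<p_1<\dots<p_m$. Let $x^a$ give mass $p_j/b$ to each state of $B^a_j$. The $\ell$ distributions $x^a$ are distinct. The process starts from $x^1$. The sequence of actions $a_n=n \bmod \ell$ yields $y_n=x^n$ and pays $v^*=\langle p,c\rangle$ at every stage. We claim that any deviation from it causes a permanent loss.

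The matrix $D^{a,a'}$ with entries $|B^a_i\cap B^{a'}_j|/b$ is doubly stochastic. It is the identity if $a=a'$, and it is not a permutation matrix otherwise. Given the actions, the expected payoff at stage $n$ is

$$\big\langle p\,D^{1,a_1}D^{a_1+1,a_2}\cdots D^{a_{n-1}+1,a_n},\,c\big\rangle .$$

Doubly stochastic matrices are averages of permutation matrices. By the rearrangement inequality, $\langle pD,c\rangle<v^*$ for every doubly stochastic $D$ other than the identity. Thus $v(x^1)=v^*$. Moreover, there is $\delta>0$ such that $\langle pD^{a,a'}D,c\rangle\le v^*-\delta$ whenever $a\ne a'$ and $D$ is a permutation matrix. By averaging, the same bound holds for every doubly stochastic $D$. So all payoffs from the first deviation onward are at most $v^*-\delta$.

An ε-optimal strategy therefore deviates with probability at most $\varepsilon/\delta$. For $\varepsilon<\delta/2$ we obtain

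$$\mathbf P(y_n=x^n)\ge1-\varepsilon/\delta>1/2\qquad\text{for all } n.$$

If the posteriors have asymptotic period $d$, then $\ell$ divides $d$. Otherwise $x^{1+nd}$ would take two different values infinitely often, and the limit distribution of $y_{1+nd}$ would give each of them mass greater than $1/2$.

For large $k$, take $b=\lfloor\log k\rfloor$ and $m=\lfloor k/b\rfloor$, and add $k-bm$ unused states. Stirling's formula gives $\log N\sim k\log k$. An integer $d$ with the property in Theorem 1 must be a multiple of every $\ell\le N$, hence of $L_N$. Therefore

$$\log\log d\ge(1-o(1))\,k\log k. \tag{1}$$

The third example shows that, for pure strategies, the period cannot be bounded independently of ε, even with two states. It uses the optimality of evenly spaced sequences, an argument due to Hubbard [10] (see also Hajek [9]).

**EXAMPLE 3.** Let $\Omega=A=\{0,1\}$, with no signals and $\omega_1=0$. At each stage the state is replaced by the action with probability $1/2$, and is unchanged otherwise. If $y_n$ denotes the probability of state 1, then $y_{n+1}=(y_n+a_n)/2$. Up to an increasing affine change, the payoff is $r(\omega,a)=a(\theta-\omega)$, where $\theta$ is chosen as follows.

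Let $\psi$ be the piecewise linear interpolation of $n\mapsto2^{-n}$, and set

$$H(0)=0,\qquad H(p)=\sum_{j\ge1}p\,\psi(j/p)\quad(0<p\le1).$$

Each term is convex in $p$, and at every rational point of $(0,1)$ some term has a kink. Hence $H$ is strictly convex. Fix an irrational $p^*\in(0,1)$ and let $\theta$ be a subgradient of $H$ at $p^*$. Then $p^*$ is the only maximizer of $\theta p-H(p)$.

Suppose that action 1 is played at stages $t_1<t_2<\cdots$, a set of density $p>0$. Then

$$y_{t_i}=\sum_{j=1}^{i-1}\psi(t_i-t_{i-j}),$$

and the $j$th term is at most $2^{-j}$. For each $j$, the long-run average over $i$ of $t_i-t_{i-j}$ is $j/p$. By Jensen's inequality, the long-run payoff is at most $\theta p-H(p)$. This bound also holds for $p=0$. It is attained for $t_i=\lceil i/p^*\rceil$, because $t_i-t_{i-j}$ then takes only the two integer values adjacent to $j/p^*$. So the value is at least $\theta p^*-H(p^*)$.

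If the posteriors have asymptotic period $d$ under a pure strategy, then $a_n=2y_{n+1}-y_n$ is eventually $d$-periodic. The density $p$ then lies in $\{0,1/d,\dots,1\}$. The long-run payoff falls short of the value by at least a positive amount that depends only on $d$.

The last example shows that ε must be positive, even when a zero-optimal strategy exists.

**EXAMPLE 4.** There are three transient states $j\in\mathbf Z/3\mathbf Z$, three good states $g_0,g_1,g_2$, and an absorbing bad state. Let $A=\mathbf Z/3\mathbf Z$, with no signals. The payoff is 1 in the good states and 0 elsewhere.

From a good state, action $a$ leads to $g_a$. From a transient state $j$, the process moves to $j+1$ with probability $t/2$ and stays with probability $(1-t)/2$. With the remaining probability it moves to $g_a$ if the action $a$ equals $j$, and to the bad state otherwise. The initial state is 0. Choose $t\in(0,1)$ so that $1-t+te^{2\pi i/3}=Re^{2\pi i\theta}$ with $R>0$ and $\theta$ irrational.

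Under every strategy,

$$\mathbf P(\omega_n=j)=\tfrac13\,2^{1-n}\Big(1+2R^{n-1}\cos2\pi\big((n-1)\theta-j/3\big)\Big).$$

This expression has a unique maximizer $j_n$. Playing $a_n=j_n$ for all $n$ maximizes the expected payoff at every stage, so it is zero-optimal. Any other action lowers all later payoffs by a fixed amount. A zero-optimal strategy must therefore follow $(j_n)$ almost surely.

Under this sequence, $y_{n+1}$ gives mass at least $1/2$ to $g_{j_n}$ and no mass to the other good states. Since $\theta$ is irrational, $j_n$ takes all three values infinitely often along every arithmetic progression. The posteriors have no asymptotic period.

## 4. Preliminaries

In this section and the next, $|A|=1$ and we omit the action. The letters $C<\infty$ and $\rho<1$ denote constants that depend only on $q$ and may change from line to line.

Let $M_s(i,j)=q(s,j\mid i)$. For a word $w=s_1\cdots s_n$, of length $|w|=n$, set $M_w=M_{s_1}\cdots M_{s_n}$. For a nonnegative row vector $x$, write

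$$x*w=xM_w/\|xM_w\|.$$

If $xM_w=0$, we let $x*w$ be a fixed arbitrary element of $\Delta(\Omega)$. Thus $y_{n+1}=x_1*(s_1\cdots s_n)$.

Let $[w]$ be the 0–1 matrix that marks the positive entries of $M_w$. Such matrices are multiplied in Boolean arithmetic, so that $[ww']=[w][w']$. They act on subsets of $\Omega$: we write $Bw$, or $B[w]$, for the set of $j$ such that $M_w(i,j)>0$ for some $i\in B$. We abbreviate $\{i\}w$ to $iw$.

Recurrence refers to the Markov chain $(\omega_n)$. A *path* is a sequence of transitions of positive probability. We use two standard facts on a finite Markov chain with transition matrix $Q$. The probability of being in a transient state at stage $n$ decays exponentially. If $D$ is a multiple of the periods of all recurrent classes, then $\|Q^{n+D}-Q^n\|$ decays exponentially.

**LEMMA 1.** *If a Boolean square matrix $b$ has at most $K$ nonzero columns, then $b^{t+L_K}=b^t$ for all large $t$.*

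**PROOF.** In the directed graph of $b$, a path of length $t>K$ contains a closed path of length at most $K$. Repeating the closed path extends the length by exactly $L_K$. Hence $b^t\le b^{t+L_K}$ entrywise. A nondecreasing sequence of Boolean matrices is eventually constant. □

Call a nonempty union $\Omega'$ of recurrent classes *homogeneous* if, for every word $w$, the set $Rw$ is empty either for all classes $R\subseteq\Omega'$ or for none. A single class is homogeneous. The next lemma adapts the classical analysis of minimal idempotents in a finite semigroup (compare [2], Chapter 6).

**LEMMA 2.** *Let $\Omega'$ be homogeneous. There are a nonempty word $u$ and nonempty sets $E_1,\dots,E_J\subseteq\Omega'$, with $E_ju=E_j$ and with at least one of them inside each class of $\Omega'$, such that:*

(a) *for every word $w$, either all the sets $E_jwu$ are empty, or there is a permutation $\pi_w$ such that $E_jwu=E_{\pi_w(j)}$ for all $j$;*

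(b) *for every $i\in\Omega'$, the set $iu$ is empty or is one of the $E_j$;*

(c) *for every word $w$, including the empty word, the sets $E_1w,\dots,E_Jw$ are pairwise disjoint.*

**PROOF.** Let $\mathcal M$ be the finite monoid of the matrices $[w]$ restricted to $\Omega'$. Every element has an idempotent power, and this power is nonzero if the element has a nonzero diagonal entry. A closed path therefore yields a nonzero idempotent represented by a nonempty word. Among such idempotents choose $e=[u]$ so that $e\mathcal Me$ has the fewest elements.

We first show that every nonzero $g\in e\mathcal Me$ is invertible in the monoid $e\mathcal Me$, whose identity is $e$. Since $g=eg$, there are states $i',i,j$ with $e(i',i)=g(i,j)=1$. They belong to one class, so some $c\in\mathcal M$ has $c(j,i')=1$. Then $(gce)(i,i)=1$, and some power $f$ of $gce$ is a nonzero idempotent of $e\mathcal Me$.

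We have $f\mathcal Mf\subseteq e\mathcal Me$, and the two sets are equal by the choice of $e$. Hence $e\in f\mathcal Mf$, which gives $e=fef=f$. So $g$ has a right inverse in the finite monoid $e\mathcal Me$, and it is invertible.

Let $\mathcal L=\{Bu:B\subseteq\Omega'\}$, and let $E_1,\dots,E_J$ be the minimal nonempty members of $\mathcal L$. They satisfy $E_ju=E_j$. By homogeneity, $Ru$ is nonempty for each class $R\subseteq\Omega'$, so $R$ contains some $E_j$. An invertible element of $e\mathcal Me$ acts on $\mathcal L$ as an automorphism for inclusion, and therefore permutes the $E_j$. Applied to $e[w]e$, this proves (a).

Let $i\in\Omega'$. Since the class of $i$ contains some $E_j$, we have $i\in E_jw$ for some $w$. The set $iu$ belongs to $\mathcal L$ and is contained in $E_jwu$. Now (b) follows from (a) and minimality.

Finally, let $i\in E_jw\cap E_{j'}w$. As $Ru\ne\varnothing$ for the class $R$ of $i$, there is a word $w'$ with $iw'u\ne\varnothing$. This member of $\mathcal L$ is contained in both $E_{\pi_{ww'}(j)}$ and $E_{\pi_{ww'}(j')}$. By minimality these two sets coincide, so $j=j'$. □

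## 5. The case of a single action

The filter need not forget its initial condition, as Example 1 shows. We separate two effects. The information that the signals carry about a fixed past state settles exponentially fast (Proposition 1). Given that state, the posterior is nearly determined by its support and by the recent signals (Proposition 2). Since supports can be tracked by a finite Markov chain, periodicity will follow.

**PROPOSITION 1.** *Let $V_n$ be the conditional distribution of $\omega_1$ given $s_1,\dots,s_n$. For every initial distribution $x$ and all $n,m\ge0$,*

$$\mathbf E_x\|V_{n+m}-V_n\|\le C\rho^n .$$

The proof combines martingale convergence with the submultiplicativity of exterior squares. This device is taken from the work of Benoist, Fraas, Pautrat and Pellegrini [1] on quantum trajectories.

**PROOF.** Let $h_w=M_w\mathbf 1$, so that $h_w(i)$ is the probability of the word $w$ from state $i$. For all $n$ and $m$,

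$$\sum_{|w|=n}\|h_w\|=k,\qquad\sum_{|w'|=m}h_{ww'}=h_w. \tag{2}$$

For column vectors $f$ and $g$, let $f\wedge g$ be the matrix with entries $f(i)g(j)-f(j)g(i)$. Its norm is at most $2\|f\|\|g\|$. Let $\Lambda$ be the linear span of the matrices $h_w\wedge h_{w'}$, over all pairs of words.

The map $T_w:X\mapsto M_wXM_w^{\top}$ sends $f\wedge g$ to $M_wf\wedge M_wg$, so it preserves $\Lambda$. Let $\delta(w)$ be its operator norm on $\Lambda$, with $\delta(w)=0$ if $\Lambda=\{0\}$. Set

$$F(n)=\sum_{|w|=n}\delta(w)^{1/2}.$$

Since $T_{ww'}=T_wT_{w'}$, we have $F(n+m)\le F(n)F(m)$.

We show that $F(n)\to0$. Choose words $u_1,\dots,u_p$ such that the vectors $h_{u_l}$ span the same space as all the $h_w$. For $h_w\ne0$, write

$$h_{wu_l}=c_l(w)h_w+e_l(w),\qquad c_l(w)=\|h_{wu_l}\|/\|h_w\|\in[0,1].$$

Under the uniform initial distribution, the word $w$ has probability $\|h_w\|/k$, and after it the conditional distribution of $\omega_1$ is $h_w/\|h_w\|$. As $(V_n)$ is a bounded martingale,

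$$\sum_{|w|=n}\|e_l(w)\|\le k\,\mathbf E_{\rm unif}\|V_{n+|u_l|}-V_n\|\longrightarrow0. \tag{3}$$

Words with $h_w=0$ are omitted here; they have $\delta(w)=0$. Next,

$$T_w(h_{u_l}\wedge h_{u_{l'}})=c_l(w)\,h_w\wedge e_{l'}(w)+e_l(w)\wedge h_{wu_{l'}}.$$

The matrices $h_{u_l}\wedge h_{u_{l'}}$ span $\Lambda$, so $\delta(w)\le C\|h_w\|\sum_l\|e_l(w)\|$. By the Cauchy–Schwarz inequality, (2) and (3), we get $F(n)\to0$. Submultiplicativity then gives $F(n)\le C\rho^n$.

Now fix $x$ and $m$, and put $G_w(i,j)=\sum_{|w'|=m}|(h_{ww'}\wedge h_w)(i,j)|$. By Bayes' rule and the triangle inequality,

$$\mathbf E_x\|V_{n+m}-V_n\|\le\sum_{|w|=n,\ xh_w>0}\frac1{xh_w}\sum_{i,j}x[i]\,x[j]\,G_w(i,j). \tag{4}$$

By (2), $G_w(i,j)\le2h_w(i)h_w(j)$. Since $h_{ww'}\wedge h_w=T_w(h_{w'}\wedge\mathbf 1)$, we also have $G_w(i,j)\le2k^2\delta(w)$. The geometric mean of these two bounds gives

$$G_w(i,j)\le2k\,\delta(w)^{1/2}\,h_w(i)^{1/2}h_w(j)^{1/2}.$$

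Finally, $\big(\sum_ix[i]h_w(i)^{1/2}\big)^2\le xh_w$. So the right-hand side of (4) is at most $2kF(n)$. □

**PROPOSITION 2.** *Let the process start from a known recurrent state $i$, and let $\chi_t$ be the indicator row vector of the support of $y_t$. For all $t,m\ge1$,*

$$\mathbf E_i\big\|y_{t+m}-\chi_t*(s_t\cdots s_{t+m-1})\big\|\le C\rho^m .$$

**PROOF.** Apply Lemma 2 to the class $R$ of $i$. Call a set *thin* if it is contained in $E_jw$ for some $j$ and $w$. The set $\{i\}$ is thin, and if $B$ is thin then so is every $Bw$. Hence the support of each $y_t$ is thin. If $B$ is thin and $i'\in B$, Lemma 2 shows that $i'u$ is either empty or equal to $Bu$.

For nonnegative vectors $x,x'$ with the same nonempty support, Hilbert's projective distance is

$$d_H(x,x')=\log\max_{j,j'}\frac{x[j]\,x'[j']}{x[j']\,x'[j]},$$

where $j$ and $j'$ range over the support. For probability vectors, $\|x-x'\|\le e^{d_H(x,x')}-1$. Multiplication by a nonnegative matrix does not increase $d_H$, provided the images are nonzero. By Birkhoff's theorem [3], a rectangular matrix with positive entries has an image of finite $d_H$-diameter and contracts $d_H$ by a factor less than one. Let $\Delta_0<\infty$ and $\tau\in(0,1)$ bound the diameter and the factor for all positive submatrices of $M_u$.

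Multiply $y_t$ and $\chi_t$ successively by $M_{s_t},\dots,M_{s_{t+m-1}}$. The two vectors keep a common thin support, which is almost surely nonempty because it contains the true state. Suppose an occurrence of $u$ begins when this support is $B$. The coordinates $i'$ with $i'u=\varnothing$ are discarded, and the others are multiplied by a positive submatrix of $M_u$ with columns $Bu$.

Let $N$ be the largest number of disjoint occurrences of $u$ in $s_t\cdots s_{t+m-1}$. If $N\ge1$, the final projective distance is at most $\Delta_0\tau^{N-1}$. In all cases, the norm to be estimated is at most $C\tau^N$.

Since $R$ is irreducible and $Ru\ne\varnothing$, there are $m_0$ and $p>0$ such that, from every state of $R$, the next $m_0$ signals contain $u$ with probability at least $p$. By the Markov property,

$$\mathbf E_i[\tau^N]\le(1-p+p\tau)^{\lfloor m/m_0\rfloor}.\qquad\square$$

We now combine the two estimates. The precise form of the period will matter in Section 6.

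**PROPOSITION 3.** *Assume that each $M_s$ has at most $K$ nonzero columns, and that each recurrent class contains a closed path whose length divides $\ell$. Set $D=\ell L_K$. For every $x_1$ there is a $D$-cycle $\nu$ with $W(\mu_n,\nu_n)\le C\rho^n$ for all $n$. The constants do not depend on $x_1$.*

**PROOF.** Consider the finite Markov chain on pairs $(\omega,b)$, where $b$ is a Boolean matrix, that moves to $(\omega',b[s])$ with probability $q(s,\omega'\mid\omega)$. Let $Q$ be its transition matrix.

Each recurrent class of $Q$ contains a pair $(\omega,b)$ such that $M_w(\omega,\omega)>0$ for some word $w$ of length $\ell$. The class then contains all the pairs $(\omega,b[w]^t)$. The matrix $[w]$ has at most $K$ nonzero columns, so by Lemma 1 the class contains a closed path of length $D$. Therefore

$$\|Q^{t+D}-Q^t\|\le C\rho^t. \tag{5}$$

Fix $n\ge5$ and set $m=\lfloor(n-1)/4\rfloor$. For $t>m$, let $b_t=[s_{m+1}\cdots s_{t-1}]$, and let $b^i_t$ be its $i$th row. Let $U_t$ be the conditional distribution of $\omega_{m+1}$ given $s_1,\dots,s_{t-1}$, and set $U=U_{2m+1}$.

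For $t\in\{n,n+D\}$ and $i\in\Omega$, with $\delta_i$ the unit mass at $i$, define

$$y^i_t=\delta_i*(s_{m+1}\cdots s_{t-1}),\qquad\hat y^i_t=b^i_{t-m}*(s_{t-m}\cdots s_{t-1}).$$

Then $y_t=\sum_iU_t[i]\,y^i_t$. We compare it with $\hat y_t=\sum_iU[i]\,\hat y^i_t$:

$$\mathbf E\|y_t-\hat y_t\|\le\mathbf E\|U_t-U\|+\mathbf E\big\|y^{\omega_{m+1}}_t-\hat y^{\omega_{m+1}}_t\big\|\le C\rho^m. \tag{6}$$

The first term is bounded by Proposition 1, applied conditionally on $s_1,\dots,s_m$ with initial distribution $y_{m+1}$. For the second term, condition on $\omega_{m+1}$. If this state is recurrent, Proposition 2 applies. It is transient with probability at most $C\rho^m$.

For both values of $t$, the vector $\hat y_t$ is the same function of the triple

$$(U,\ b_{t-m},\ s_{t-m}\cdots s_{t-1}).$$

Condition on $s_1,\dots,s_{2m}$ and $\omega_{2m+1}$. This fixes $U$ and $b_{2m+1}$, and from then on the pair $(\omega_t,b_t)$ evolves according to $Q$. Since $(n-m)-(2m+1)\ge m$, inequality (5) shows that the conditional distributions of $(\omega_{t-m},b_{t-m})$ for $t=n$ and $t=n+D$ are within $C\rho^m$ in total variation. The distribution of the following $m$ signals depends only on $\omega_{t-m}$. So the distributions of $\hat y_n$ and $\hat y_{n+D}$ are also within $C\rho^m$ in total variation.

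Together with (6), and after a change of constants, this gives $W(\mu_n,\mu_{n+D})\le C\rho^n$. Hence $\nu_n=\lim_{t\to\infty}\mu_{n+tD}$ exists, and $W(\mu_n,\nu_n)\le C\rho^n$. By Comment 2, $\nu$ is a $D$-cycle. □

Taking $K=k$ and $\ell=L_k$ gives Theorem 3 with period $L_k^2$. To reduce the period we study the operator

$$\Pi f(y)=\sum_s\|yM_s\|\,f(y*s),$$

which acts on the continuous complex functions on $\Delta(\Omega)$.

**PROPOSITION 4.** *If $\Pi f=\zeta f$, where $f\ne0$ is continuous and $|\zeta|=1$, then $\zeta^{L_k}=1$.*

**PROOF.** Normalize $f$ so that $\max|f|=1$, and let $X$ be the compact set on which $|f|=1$. An average of points of the unit disc has modulus one only if all these points are equal. Hence

$$y\in X,\ \ yM_w\ne0\quad\Longrightarrow\quad y*w\in X\ \text{ and }\ f(y*w)=\zeta^{|w|}f(y). \tag{7}$$

*Step 1: a homogeneous set.* The expected posterior mass of the transient states tends to zero. By (7) and compactness, some point of $X$ is therefore carried by the recurrent states. Among such points choose $y$ whose support meets the fewest recurrent classes, and let $\Omega'$ be the union of these classes. By (7), the support of every nonzero $yM_w$ meets all of them.

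Suppose that $Rw\ne\varnothing$ for one class $R\subseteq\Omega'$. By irreducibility, $yM_{w'w}\ne0$ for some $w'$. So $R'w\ne\varnothing$ for every class $R'\subseteq\Omega'$. Thus $\Omega'$ is homogeneous. Let $u,E_1,\dots,E_J$ be given by Lemma 2, and call a word $w$ *admissible* if $\pi_w$ is defined.

*Step 2: if $\pi_w$ is the identity, then $\zeta^{|w|}=1$.* Each row of $M_u$ indexed by $E_j$ is zero or has support $E_j$, and not all of them are zero. Apply the Perron–Frobenius theorem to the positive square block indexed by the nonzero rows. It yields $\theta_j>0$ and a probability vector $\xi_j$ with support $E_j$ such that $\xi_jM_u=\theta_j\xi_j$. Moreover, for every nonnegative $x$ with support $E_j$, the sequence $\theta_j^{-n}xM_u^n$ converges to a positive multiple of $\xi_j$.

Choose $w'$ with $yM_{w'u}\ne0$. The support of this vector is a union of sets $E_j$. So $y*(w'u^n)$ converges to a point of $X$ of the form

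$$y^*=\sum_{j\in I}c_j\xi_j,\qquad c_j>0 .$$

Among all points of $X$ of this form, choose $y^*$ with $|I|$ minimal. The limit of $y^**u^n$ lies in $X$ and involves only the indices in $I$ with the largest $\theta_j$. So $\theta_j$ has a common value $\theta$ on $I$. Thus $y^**u=y^*$, and (7) gives $\zeta^{|u|}=1$.

Now let $\pi_w$ be the identity. Then $\xi_jM_{wu}$ has support $E_j$, so for $j\in I$ we have $\theta^{-n}\xi_jM_wM_u^n\to\kappa_j\xi_j$ with $\kappa_j>0$. On positive combinations of $(\xi_j)_{j\in I}$, let $T$ be the map that multiplies the $j$th coefficient by $\kappa_j$ and normalizes. If such a combination $z$ lies in $X$, then $Tz=\lim_nz*(wu^n)$ lies in $X$, and $f(Tz)=\zeta^{|w|}f(z)$.

The limit of $T^ny^*$ lies in $X$ and involves only the indices with the largest $\kappa_j$. By the minimality of $|I|$, all the $\kappa_j$ are equal. Hence $Ty^*=y^*$, and $\zeta^{|w|}=1$.

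*Step 3: counting states.* If $w$ is admissible, the permutation of the word $(wu)^{L_J}$ is the identity. Since $\zeta^{|u|}=1$, Step 2 gives $\zeta^{|w|L_J}=1$. Let $p$ be the greatest common divisor of the lengths of the admissible words. Then $\zeta^{pL_J}=1$.

The word $u$ is admissible, so $p\le|u|$. For $0\le t<p$, let $u^{(t)}$ be the prefix of $u$ of length $t$. The $pJ$ sets $E_ju^{(t)}$ are nonempty, and we claim that they are pairwise disjoint. Let $i\in E_ju^{(t)}\cap E_{j'}u^{(t')}$, and choose $w$ with $iwu\ne\varnothing$. Both $u^{(t)}w$ and $u^{(t')}w$ are admissible, so $t=t'$. Then $j=j'$ by Lemma 2(c).

It follows that $pJ\le k$. Hence $pL_J=\operatorname{lcm}(p,2p,\dots,Jp)$ divides $L_k$. □

**PROOF OF THEOREM 3.** Let $\nu$ be the $D$-cycle of Proposition 3, with $D=L_k^2$, and let $f$ be a Lipschitz function. The estimate in that proposition is uniform in $x_1$. So $\Pi^{tD}f$ converges uniformly to a continuous function $g$ with $\Pi^Dg=g$, and

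$$\int f\,d\nu_n=\Pi^{n-1}g(x_1).$$

The function $g$ is the sum, over the $D$th roots of unity $\zeta$, of the functions $g_\zeta=\frac1D\sum_{t=0}^{D-1}\zeta^{-t}\Pi^tg$. These satisfy $\Pi g_\zeta=\zeta g_\zeta$. Proposition 4 yields $\Pi^{L_k}g=g$, and therefore $\nu_{n+L_k}=\nu_n$. □

**COMMENT 3.** If the hidden chain is irreducible, the cycle has a period of at most $k$. To see this, note that $\Omega'=\Omega$ for every eigenfunction, so $u$ and the $E_j$ can be fixed once. Let $d_0$ be the greatest common divisor of the lengths of the words whose permutation is the identity. By Step 2, the proof of Theorem 3 gives period $d_0$.

The permutations $\pi_w$ form a transitive group of degree $J$. The map $\pi_w\mapsto|w|\bmod d_0$ is a well-defined homomorphism onto a cyclic group of order $d_0/p$. Guralnick [8] proved that a cyclic quotient of a transitive group of degree $J$ has order at most $J$. Hence $d_0\le pJ\le k$. This refinement is not used below.

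## 6. The general case

We return to an arbitrary finite set of actions, and first transfer Proposition 3 to automata. Under an automaton, $(\omega_n,z_n)$ is a finite Markov chain.

**PROPOSITION 5.** *Assume that each recurrent class of the chain $(\omega_n,z_n)$ contains a closed path whose length divides $\ell$. Then the automaton converges exponentially to an $\ell L_k$-cycle.*

**PROOF.** Consider the hidden Markov chain with state $(\omega_n,z_n)$ and signal $(s_n,z_{n+1})$. The matrix of the signal $(s,z')$ has entries

$$q(s,\omega'\mid\omega,\alpha(z))\,\beta(z'\mid z,s)$$

in the columns $(\omega',z')$, and zeros elsewhere. It has at most $k$ nonzero columns, whatever the size of $Z$. Proposition 3 therefore applies with $K=k$.

The factors $\beta$ do not depend on $\omega$ or $\omega'$, and they cancel in Bayes' rule. So the filter of this chain is $y_n\otimes\delta_{z_n}$. The distributions of the form $y\otimes\delta_z$ form a closed set, on which the map $y\otimes\delta_z\mapsto(y,\alpha(z))$ is Lipschitz. The result follows by taking images under this map and using Comment 2. □

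We use the following theorem of Chatterjee, Saona and Ziliotto [6]. The identification of their long-run value with $v(x_1)$ is due to [17].

**THEOREM A ([6]).** *For every finite MDP with p.o., every $x_1$ and every $\varepsilon>0$, some pure automaton satisfies*

$$\mathbf E\Big[\liminf_{n\to\infty}\frac1n\sum_{t=1}^nr(\omega_t,a_t)\Big]\ge v(x_1)-\varepsilon .$$

For any automaton, $\lim\gamma_n$ exists, because $(\omega_n,z_n)$ is a finite Markov chain. For the automaton of Theorem A, Fatou's lemma shows that this limit is at least $v(x_1)-\varepsilon$.

**PROOF OF THEOREM 2.** Proposition 5 applies to every automaton, with $\ell=L_{k|Z|}$. The automaton that Theorem A provides for $\varepsilon/2$ is pure and Blackwell ε-optimal. □

The period obtained in this way grows with the memory, and Example 3 shows that for pure automata such growth is unavoidable. To prove Theorem 1 we add rare random jumps to the memory. The jumps must create short closed paths. They also occur infinitely often, so they must not cause any irreversible loss. To ensure this we record the long-run payoff attached to each possible hidden state. This record is a variant of the super-supports of [6].

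**PROPOSITION 6.** *Let $N=k(k+1)^k$. For every $\varepsilon>0$ there is an automaton with $\lim\gamma_n>v(x_1)-\varepsilon$ such that each recurrent class of its chain of states and memories contains a closed path of length at most $N$.*

**PROOF.** Let $(Z,z_1,\alpha,\beta)$ be a pure automaton with $\lim\gamma_n\ge v(x_1)-\varepsilon/4$. Let $P$ be the transition matrix of its chain on $\Omega\times Z$, and set $\bar r(\omega,z)=r(\omega,\alpha(z))$. The gain $g$ and the bias $h$ of this chain satisfy

$$Pg=g,\qquad g+h=\bar r+Ph. \tag{8}$$

Here $g(\omega,z)\in[0,1]$ is the long-run payoff from $(\omega,z)$, and it is constant on each recurrent class of $P$. Choose $T\ge2$ such that $(\omega_T,z_T)$ is recurrent with probability at least $1-\varepsilon/4$, and call this event $\mathcal R$. Since $Pg=g$,

$$\mathbf E\big[g(\omega_T,z_T)\mathbf 1_{\mathcal R}\big]\ge v(x_1)-\varepsilon/2. \tag{9}$$

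*Step 1: markings.* A *marking* is a map $\phi:\Omega\to[0,1]\cup\{\bot\}$. It is *valid at $z$* if, whenever $\phi(\omega)\ne\bot$, the pair $(\omega,z)$ is recurrent for $P$ and $g(\omega,z)=\phi(\omega)$. Only finitely many markings are valid at some $z$. For each of them, fix one element $c(\phi)\in Z$ at which it is valid.

Let $\phi$ be valid at $z$, and let $s$ be a signal. Define the updated marking $\phi'$ by

$$\phi'(\omega')=\phi(\omega)\quad\text{if }\phi(\omega)\ne\bot\ \text{ and }\ q(s,\omega'\mid\omega,\alpha(z))>0,$$

and by $\phi'(\omega')=\bot$ if there is no such $\omega$. For any such $\omega$, the pair $(\omega',\beta(z,s))$ belongs to the recurrent class of $(\omega,z)$. Hence $\phi(\omega)=g(\omega',\beta(z,s))$. This shows that $\phi'$ is well defined and is valid at $\beta(z,s)$. Every value of $\phi'$ other than $\bot$ is a value of $\phi$.

*Step 2: the new automaton.* Fix $\eta\in(0,1)$ with $2\eta\max|h|\le\varepsilon/4$. The new automaton always plays $\alpha(z_n)$, and updates its memory as follows.

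- It counts the stages and follows the old automaton until stage $T$.
- At stage $T$ it sets $\phi_T(\omega)=g(\omega,z_T)$ if $(\omega,z_T)$ is recurrent for $P$, and $\phi_T(\omega)=\bot$ otherwise. From then on its memory is the pair $(\phi_n,z_n)$.
- After the signal $s_n$, for $n\ge T$, it updates $\phi_n$ to $\phi_{n+1}$. With probability $1-\eta$ it sets $z_{n+1}=\beta(z_n,s_n)$. With probability $\eta$ it *jumps*, and sets $z_{n+1}=c(\phi_{n+1})$.

By Step 1, $\phi_n$ is valid at $z_n$ for all $n\ge T$. The memory set is finite.

*Step 3: the payoff.* Let $G=g(\omega_T,z_T)$. On $\mathcal R$ we have $\phi_T(\omega_T)=G$. The updating rule then gives $\phi_n(\omega_n)=G$ for all $n\ge T$, almost surely. By validity, $g(\omega_n,z_n)=G$, however many jumps have occurred.

Let $\mathcal F_n$ be generated by the states and memories up to stage $n$. The conditional expectation of $h(\omega_{n+1},z_{n+1})$ given $\mathcal F_n$ differs from $Ph(\omega_n,z_n)$ by at most $2\eta\max|h|$. By (8), on $\mathcal R$ and for $n\ge T$,

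$$r(\omega_n,a_n)\ge G+h(\omega_n,z_n)-\mathbf E[h(\omega_{n+1},z_{n+1})\mid\mathcal F_n]-\varepsilon/4 .$$

Multiply by $\mathbf 1_{\mathcal R}$, take expectations and average over $n$. The terms in $h$ telescope, and payoffs outside $\mathcal R$ are nonnegative. By (9), $\lim\gamma_n\ge v(x_1)-3\varepsilon/4$.

*Step 4: short closed paths.* The memory states that count stages are transient. So a recurrent class of the new chain consists of triples $(\omega,\phi,z)$. Start from any triple in the class, and follow a path along which the automaton jumps at every step. Such a path exists and stays in the class.

After the first step, $z=c(\phi)$, so the triple is determined by $(\omega,\phi)$. All the markings along the path take their values in one set of at most $k+1$ elements. Thus at most $k(k+1)^k=N$ different triples occur after the first step. The path therefore contains a closed path of length at most $N$. □

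**PROOF OF THEOREM 1.** Set $d=L_NL_k$, where $N=k(k+1)^k$. For each $j\ge1$, let $\sigma^j$ be the automaton given by Proposition 6 for $\varepsilon=1/j$. It is Blackwell $(1/j)$-optimal. By Proposition 5 with $\ell=L_N$, it converges exponentially to a $d$-cycle $\nu^j$. By Comment 2, the payoff of $\nu^j$ lies between $v(x_1)-1/j$ and $v(x_1)$.

The set of $d$-cycles is compact, so a subsequence of $(\nu^j)$ converges to a $d$-cycle $\nu$. Its payoff is $v(x_1)$, which proves (i). Given $\varepsilon>0$, any sufficiently late term $\sigma^j$ of the subsequence satisfies (ii).

Finally, $\log d=O(N)$, so

$$\log\log d(k)\le\log N+O(1)=(1+o(1))\,k\log k .$$

The reverse inequality is (1). □

## REFERENCES

[1] BENOIST, T., FRAAS, M., PAUTRAT, Y. and PELLEGRINI, C. (2019). Invariant measure for quantum trajectories. *Probab. Theory Related Fields* **174** 307–334.

[2] BERSTEL, J., PERRIN, D. and REUTENAUER, C. (2010). *Codes and Automata.* Cambridge Univ. Press.

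[3] BIRKHOFF, G. (1957). Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.* **85** 219–227.

[4] BLACKWELL, D. (1957). The entropy of functions of finite-state Markov chains. In *Transactions of the First Prague Conference on Information Theory, Statistical Decision Functions, Random Processes* 13–20. Czechoslovak Academy of Sciences, Prague.

[5] BLACKWELL, D. (1962). Discrete dynamic programming. *Ann. Math. Statist.* **33** 719–726.

[6] CHATTERJEE, K., SAONA, R. and ZILIOTTO, B. (2022). Finite-memory strategies in POMDPs with long-run average objectives. *Math. Oper. Res.* **47** 100–119.

[7] CHIGANSKY, P. and VAN HANDEL, R. (2010). A complete solution to Blackwell's unique ergodicity problem for hidden Markov chains. *Ann. Appl. Probab.* **20** 2318–2345.

[8] GURALNICK, R. M. (2000). Cyclic quotients of transitive groups. *J. Algebra* **234** 507–532.

[9] HAJEK, B. (1985). Extremal splittings of point processes. *Math. Oper. Res.* **10** 543–556.

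[10] HUBBARD, J. (1978). Generalized Wigner lattices in one dimension and some applications to tetracyanoquinodimethane (TCNQ) salts. *Phys. Rev. B* **17** 494–505.

[11] KAIJSER, T. (1975). A limit theorem for partially observed Markov chains. *Ann. Probab.* **3** 677–696.

[12] KAIJSER, T. (2011). On Markov chains induced by partitioned transition probability matrices. *Acta Math. Sin. (Engl. Ser.)* **27** 441–476.

[13] KOCHMAN, F. and REEDS, J. (2006). A simple proof of Kaijser's unique ergodicity result for hidden Markov α-chains. *Ann. Appl. Probab.* **16** 1805–1815.

[14] RENAULT, J. and VENEL, X. (2017). Long-term values in Markov decision processes and repeated games, and a new distance for probability spaces. *Math. Oper. Res.* **42** 349–376.

[15] ROSENBERG, D., SOLAN, E. and VIEILLE, N. (2002). Blackwell optimality in Markov decision processes with partial observation. *Ann. Statist.* **30** 1178–1193.

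[16] TRAVERS, N. F. (2014). Exponential bounds for convergence of entropy rate approximations in hidden Markov models satisfying a path-mergeability condition. *Stochastic Process. Appl.* **124** 4149–4170.

[17] VENEL, X. and ZILIOTTO, B. (2016). Strong uniform value in gambling houses and partially observable Markov decision processes. *SIAM J. Control Optim.* **54** 1983–2008.
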